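# Stable unfolded networks cannot beat the FISTA rate: a matrix factorization obstruction for generic dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks such as LISTA solve the Lasso with weights tuned to a fixed dictionary. They are not first-order methods, so the classical lower bound of order $1/K^2$ says nothing about $K$ of their layers. Moreau and Bruna related their speed to a factorization of the Gram matrix, and gave numerical evidence that some dictionaries cannot be accelerated.

We prove that learning improves the $1/K^2$ guarantee of FISTA by at most a constant factor, for almost every dictionary in high dimension. The bound allows arbitrary weights, skip connections and coordinatewise activations. It requires that the width be nearly linear in the dimension $n$ and that the residual of the network be $n^{1/5}$-Lipschitz, and it uses no complexity assumption. We also prove an average-case bound: for any signal of bounded power observed in Gaussian noise, and any small regularization $\lambda$, the expected cost gap per coordinate is at least $c\lambda^4e^{-C\lambda K}$. Both results come from a matrix factorization. An accurate network factorizes the projectors attached to the supports of the solutions, and a generic dictionary admits such a factorization for very few supports.

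## 1 Introduction

Given a dictionary $D\in\mathbb R^{n\times m}$ with $m>n$ and a signal $x\in\mathbb R^n$, sparse coding computes

$$z^*(x)=\arg\min_z F_x(z),\qquad F_x(z)=\tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .\tag{1}$$

Let $B=D^\top D$ and $L=\|B\|$. Started from $z_0$, $K$ steps of FISTA leave a cost gap of at most $2L\|z^*-z_0\|^2/(K+1)^2$ (Beck and Teboulle, 2009). This order is optimal for methods that discover the objective through its gradients (Nemirovski and Yudin, 1983; Nesterov, 2004).

In applications one dictionary serves for many signals, so there is time to study it in advance. LISTA (Gregor and LeCun, 2010) unfolds $K$ proximal steps and learns their matrices. These matrices can contain $D^\dagger$, the eigenvectors of $B$, or any other function of $D$. Oracle bounds then lose their force: the quadratics used to prove them are minimized by a single linear layer.

Moreau and Bruna (2017) asked for the best sparse coder under a finite computational budget. They showed that a near diagonalization of $B$ which almost preserves the $\ell_1$ norm improves the constants in the bound for ISTA, and they studied this gain for generic dictionaries. From experiments on Fourier dictionaries, they argued that a factorization is also necessary. Later work proved linear convergence for the recovery of sufficiently sparse vectors (Chen et al., 2018), and a geometric lower bound for weights that create no false positives (Liu et al., 2019). For problem (1), Ablin et al. (2019) showed that if the parameters of a weight-coupled LISTA converge and its output tends to $z^*$, then its deep layers tend to ISTA steps. These results leave open whether well-chosen weights give a rate faster than $1/K^2$.

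The closest lower bounds restrict the access to $D$ or concern other targets. Braverman et al. (2020) use the small eigenvalues of Wishart matrices to bound the number of gradient queries in linear regression. Celentano et al. (2020) determine the best estimation error of algorithms that alternate coordinatewise maps with products by a Gaussian $D$ and $D^\top$. Ren et al. (2026) separate constant from logarithmic depth, for a different target, through polynomial approximation of the network. For unrestricted networks of polynomial size, depth lower bounds meet barriers from circuit complexity (Vardi and Shamir, 2020).

This paper determines the optimal rate for stable networks of nearly linear width, with no restriction on how the weights depend on $D$. For a generic dictionary of fixed redundancy and large dimension, the best guarantee of such a network $\Phi$ with $K$ layers is

$$\inf_\Phi\ \sup_{x,z_0}\ \frac{F_x(\Phi(x,z_0))-F_x(z^*)}{L\|z^*-z_0\|^2}=\Theta\Big(\frac1{K^2}\Big).$$

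If the network always starts from $z_0=0$, the lower bound holds up to a factor $\log K$, and it holds without this factor for a slightly modified dictionary. The obstruction also appears on typical inputs. On noisy signals, reaching a small gap $\epsilon$ per coordinate takes at least of order $\lambda^{-1}\log(1/\epsilon)$ layers.

The proof shows that a matrix factorization is indeed necessary for acceleration, and then rules it out. Near a solution with support $S$, the residual of (1) is affine, and its Jacobian is a projector $Q_S$. The Jacobian of a network is built from fixed matrices and $K$ variable diagonal ones. Its high tensor powers span a small space, whereas the part of $Q_S$ that has high degree in $S$ has tensor powers spread over a much larger one. Measuring a computation by the dimension spanned by products of its coefficients is an idea of Shoup and Smolensky (1997) and Raz (2010), who treat exact arithmetic circuits. We make it tolerate approximation with the tensor power argument of Welch (1974) and Alon (2009).

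Section 2 derives the factorization. Section 3 bounds its accuracy for generic dictionaries and deduces the optimal rate. Section 4 treats noisy input distributions. The appendices contain the deferred proofs.

## 2 Acceleration Requires a Matrix Factorization

### 2.1 Unfolded Networks

Write $d_i$ for the atoms, $D_S$ for the atoms indexed by $S$, and $Q_S$ for the orthogonal projector onto $\operatorname{span}(D_S)^\perp$. Vectors indexed by $S$ are extended by zeros. Put

$$P=\{u:\|D^\top u\|_\infty\le1\},\qquad r(x)=x-Dz^*(x),\qquad S(x)=\operatorname{supp}z^*(x).$$

A code $z$ solves (1) if and only if its residual $r$ lies in $\lambda P$ and $z^\top D^\top r=\lambda\|z\|_1$. Expanding the square gives

$$F_x(z)-F_x(z^*)\ \ge\ \tfrac12\|D(z-z^*)\|^2 .\tag{2}$$

We use the following standard facts, valid almost surely for the generic dictionaries of Section 3 (Tibshirani and Taylor, 2012; Tibshirani, 2013). The solution is unique, and it is a continuous function of $x$ with finitely many affine pieces. The atoms in $S(x)$ are linearly independent. The map $r$ is the Euclidean projection onto $\lambda P$, so $r$ and $Dz^*$ are 1-Lipschitz. Finally, $\nabla r(x)=Q_{S(x)}$ for almost every $x$.

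**Definition (Admissible network).** A network of depth $K$ and width $N$ computes

$$w_k=\varphi_k\big(A_k(x,z_0,w_1,\dots,w_{k-1})\big)\in\mathbb R^N,\qquad \Phi(x,z_0)=A_{K+1}(x,z_0,w_1,\dots,w_K)\in\mathbb R^m .$$

The $A_k$ are arbitrary affine maps, and $\varphi_k$ applies an arbitrary Lipschitz function to each coordinate. The network is *admissible* if $N\le n^{1+1/(10K)}$ and, for every $z_0$, its residual $r_\Phi:x\mapsto x-D\Phi(x,z_0)$ is $n^{1/5}$-Lipschitz.

No bound is placed on individual weights or layers. By adding idle neurons we assume $N\ge n$. LISTA, LFISTA and the FacNet of Moreau and Bruna are networks of width $m$. So is FISTA, whose residual is $(3^K+1)$-Lipschitz. It is therefore admissible when $m=O(n)$ and $n$ is large.

### 2.2 Finite-depth Analysis

A *factorization scheme* of depth $K$ and width $N$ is a map $J:(\mathbb R^N)^K\to\mathbb R^{n\times n}$ that is affine in each of its $K$ arguments. The basic example is

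$$J(\xi)=W_K\operatorname{diag}(\xi_K)W_{K-1}\cdots W_1\operatorname{diag}(\xi_1)W_0 .$$

Let $\mathcal C(J,\Lambda)$ be the closed convex hull of the values $J(\xi)$ with $\|J(\xi)\|_F\le\Lambda\sqrt n$. Distances between matrices are in Frobenius norm, and $g$ denotes a standard Gaussian vector of $\mathbb R^n$.

**Proposition 1.** *Let $\Phi$ be a network whose residual is $\Lambda$-Lipschitz. There is a scheme $J$ of the same depth and width such that, with $\mathcal C=\mathcal C(J,\Lambda)$, the following holds. For all $z_0$, $y$, $\eta>0$ and every Lipschitz $f:\mathbb R^n\to\mathbb R^n$, the input $x=y+\eta g$ satisfies*

$$\mathbb E\|r_\Phi(x)-f(x)\|^2\ \ge\ \eta^2\operatorname{dist}\big(\mathbb E\nabla f(x),\mathcal C\big)^2 .\tag{3}$$

*In particular,*

$$\mathbb E\big[F_x(\Phi(x,z_0))-F_x(z^*)\big]\ \ge\ \frac{\eta^2}2\operatorname{dist}\big(\mathbb E\,Q_{S(x)},\mathcal C\big)^2 .\tag{4}$$

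*Proof.* For Lipschitz $p:\mathbb R^n\to\mathbb R$ and $\varphi:\mathbb R\to\mathbb R$, we have $\nabla(\varphi\circ p)=\varphi'(p)\nabla p$ almost everywhere, with $\varphi'$ set to zero where it is undefined (Ziemer, 1989, Section 2.1). Hence

$$\nabla w_k=\operatorname{diag}(\xi_k)\Big(W_{k0}+\sum_{1\le j<k}W_{kj}\nabla w_j\Big),$$

where the $W_{kj}$ are blocks of $A_k$ and only $\xi_k$ depends on $(x,z_0)$. When this recursion is expanded, each $\xi_k$ occurs at most once in each product. Thus $\nabla r_\Phi=J(\xi)$ almost everywhere, for a fixed scheme $J$. Since $\|\nabla r_\Phi\|_F\le\Lambda\sqrt n$, we get $\mathbb E\nabla r_\Phi(x)\in\mathcal C$.

Let $e=r_\Phi-f$. Bessel's inequality and Gaussian integration by parts give

$$\mathbb E\|e(x)\|^2\ge\|\mathbb E[e(x)g^\top]\|_F^2=\eta^2\|\mathbb E\nabla e(x)\|_F^2 .$$

This proves (3). Taking $f=r$ and using (2) gives (4). ∎

The next lemma is the only property of schemes that we need. For matrices and vectors we use the normalized products $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)/n$ and $\langle a,b\rangle=a^\top b/n$.

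**Lemma 2.** *Let $J$ be a scheme of depth $K$ and width $N$. Let $Z$ be a random matrix with finitely many values, $Z'$ an independent copy, and $1\le t\le N$ an integer. Then some value of $Z$ satisfies*

$$\sup_{Y\in\mathcal C(J,\Lambda)}|\langle Z,Y\rangle|^4\ \le\ \Lambda^4\Big(\frac{2eN}t\Big)^K\big(\mathbb E\langle Z,Z'\rangle^{2t}\big)^{1/t}.$$

*Proof.* Give the tensor powers the inner product induced by $\langle\cdot,\cdot\rangle$. The tensor $J(\xi)^{\otimes t}$ is a polynomial of degree at most $t$ in each $\xi_k$. It lies in the span $V$ of the coefficients of this polynomial, and

$$\dim V\le\binom{N+t}t^K\le(2eN/t)^{Kt}.$$

Let $\Pi$ be the projector onto $V$ and $\Sigma$ the second moment operator of $Z^{\otimes t}$. By Cauchy–Schwarz,

$$\mathbb E\|\Pi Z^{\otimes t}\|^2=\operatorname{tr}(\Pi\Sigma)\le\big(\dim V\cdot\operatorname{tr}\Sigma^2\big)^{1/2}=\big(\dim V\cdot\mathbb E\langle Z,Z'\rangle^{2t}\big)^{1/2}.$$

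Choose a value of $Z$ for which $\|\Pi Z^{\otimes t}\|^2$ is at most its mean. If $\|J(\xi)\|_F\le\Lambda\sqrt n$, then

$$|\langle Z,J(\xi)\rangle|^t=|\langle\Pi Z^{\otimes t},J(\xi)^{\otimes t}\rangle|\le\Lambda^t\|\Pi Z^{\otimes t}\| .$$

Raise this to the power $4/t$. The resulting bound passes to the closed convex hull. ∎

### 2.3 Interpretation

**What learning can store.** Any single projector $Q_S$ can be stored in the weights, which is why least squares is easy. The difficulty of (1) is that the same weights must serve exponentially many supports. In Lemma 2 the diagonal factors are chosen freely for each support. Our bounds therefore persist if the network is told $S$.

**Unitary proximal splitting.** The steps of Moreau and Bruna use metrics $H_k\succeq B$ that are diagonal in a learned orthonormal basis. Suppose that $H_0\succeq H_1\succeq\cdots$, as happens when the layers are tied. Both the proximal map and $I-H_k^{-1}B$ are nonexpansive in the norm of $H_k$. A perturbation $\Delta x$ thus gives $\|\Delta z_{k+1}\|_{H_k}\le\|\Delta z_k\|_{H_k}+\|\Delta x\|$. The residual is then $(K+1)$-Lipschitz, whatever the factorization.

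**The role of stability.** With arbitrary activations, an average-case bound needs some such condition. One layer can quantize the coordinates of $x$. A second can receive them packed into one real number and look up $z^*$. This reaches any accuracy in expectation, at the price of a very large Lipschitz constant. The exact residual $r$, in contrast, is 1-Lipschitz.

## 3 Controlling the gap for generic dictionaries

**Definition (Generic dictionary; Moreau and Bruna, 2017).** The atoms of $D$ are independent and uniform on the unit sphere of $\mathbb R^n$.

Fix $\gamma>1$ and take $m=\lfloor\gamma n\rfloor$. "With high probability" means with probability tending to one as $n\to\infty$, all other parameters being fixed. In this section $c,C>0$ depend only on $\gamma$ and may change from line to line.

**Lemma 3.** *Fix $\delta\in(0,1)$ and $\varepsilon\in(0,1/6)$. There is $b=b(\gamma,\varepsilon)>0$ such that, with high probability:*

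* **(G1)** *$c\|y\|\le\|D^\top y\|\le C\|y\|$ for all $y$, and $\|z\|\le C(\|Dz\|+\|z\|_1/\sqrt n)$ for all $z$.*
* **(G2)** *For all $S,S'$ of size less than $n$,*
$$\Big|\operatorname{tr}(Q_SQ_{S'})-\frac{(n-|S|)(n-|S'|)}{n-|S\cap S'|}\Big|\le C\sqrt n .$$
* **(G3)** *For all $S$ with $|S|\le(1-\delta)n$, we have $\|D_S^\dagger\|_F^2\le8n/\delta$, and at most $\sqrt n$ indices $i\notin S$ satisfy $\|Q_Sd_i\|^2<\delta/2$.*
* **(G4)** *For all $U$ with $|U|\le(1+2\varepsilon)n$, there is a subspace of dimension at least $\varepsilon n$ on which $\|D_U^\top y\|\le24\varepsilon\|y\|$.*
* **(G5)** *For all $u\in P$, at most $(1+\varepsilon)n$ indices satisfy $|d_i^\top u|\ge1-b$.*

The proof is in Appendix A. Property (G1) gives $L\le C$, and

$$\|r(x)\|\le C\lambda\sqrt n,\qquad \|z^*(x)\|\le C\|Dz^*(x)\|\le C\|x-\lambda u\|\quad\text{for all }u\in P.\tag{5}$$

The first bound follows from $\|D^\top r\|\le\lambda\sqrt m$. For the second, $z^*$ has the smallest $\ell_1$ norm among the codes with the same reconstruction, so $\|z^*\|_1\le\|D^\dagger Dz^*\|_1\le C\sqrt n\|Dz^*\|$. The third holds because $Dz^*$ is 1-Lipschitz and vanishes on $\lambda P$.

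### 3.1 Controlling a family of supports

The supports that occur in (1) depend on $D$ and have no product structure. The next lemma extracts a concentrated distribution from any large family. It is close in spirit to the decompositions of Austin (2018), and its proof uses the duality of Bobkov and Götze (1999).

**Lemma 4.** *Let $\mathcal F$ be a family of at least $e^{hm}$ subsets of $\{1,\dots,m\}$, with $h>0$. There is a distribution $\nu$ on $\mathcal F$ whose mean $\pi=\mathbb E_\nu\mathbf 1_S$ satisfies*

$$\sum_i\pi_i(1-\pi_i)\ge\frac{h^2m}{16},\qquad \mathbb E_\nu\, e^{a^\top(\mathbf 1_S-\pi)}\le e^{\|a\|^2/(2h)}\quad\text{for all }a\in\mathbb R^m .$$

*Proof.* For a distribution $\nu'$ on $\mathcal F$, write $H(\nu')$ for its entropy and $\pi'$ for its mean. Let $\nu$ maximize $H(\nu')+\frac h2\|\pi'\|^2$. With $\ell(\nu')=H(\nu')+h\,\pi^\top\pi'$, maximality reads

$$\ell(\nu)-\ell(\nu')\ge\tfrac h2\|\pi'-\pi\|^2 .$$

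So $\nu$ maximizes $\ell$. It is therefore the Gibbs distribution proportional to $e^{h\pi^\top\mathbf 1_S}$, and the left side equals $\mathrm{KL}(\nu'\|\nu)$. The Gibbs variational formula gives

$$\log\mathbb E_\nu e^{a^\top(\mathbf 1_S-\pi)}=\sup_{\nu'}\big\{a^\top(\pi'-\pi)-\mathrm{KL}(\nu'\|\nu)\big\}\le\frac{\|a\|^2}{2h}.$$

Comparison with the uniform distribution shows that $H(\nu)\ge hm/2$. A Bernoulli variable of mean $p$ has entropy at most $2\sqrt{p(1-p)}$. Subadditivity and Cauchy–Schwarz then give $hm/2\le2\big(m\sum_i\pi_i(1-\pi_i)\big)^{1/2}$. ∎

### 3.2 Controlling the factorization error

**Theorem 5 (Few supports can be factorized).** *Fix $K\ge1$ and $h,\delta_0\in(0,1)$. Let $n$ be large enough in terms of $\gamma,K,h,\delta_0$, and let $D$ satisfy (G2). Let $J$ be any scheme of depth $K$ and width $N\ge n$, and suppose that*

$$\Lambda^4(N/n)^K\le n^{11/12}.\tag{6}$$

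*Then, for every $\delta\in[\delta_0,1]$, fewer than $e^{hm}$ sets $S$ of size $(1-\delta)n$ satisfy*

$$\operatorname{dist}\big(Q_S,\mathcal C(J,\Lambda)\big)^2\ \le\ \frac{\delta n}5\exp\Big(-\frac{384\,\delta K}{h^2}\Big).\tag{7}$$

*Proof.* Suppose that the family $\mathcal F$ of these sets has at least $e^{hm}$ elements. We build a test matrix that is correlated with one of its projectors but with no element of $\mathcal C(J,\Lambda)$. The constants in $O(\cdot)$ depend only on $\gamma,K,h,\delta_0$.

*Step 1: centering.* Take $\nu$ and $\pi$ from Lemma 4, and set

$$\omega_S=\mathbf 1_S-\pi,\qquad v=\frac1n\sum_i\pi_i(1-\pi_i)\ge\frac{h^2}{16},\qquad \kappa=\frac v{\delta+v}.$$

Since $\sum_i\pi_i=(1-\delta)n$, we have $1-\langle\pi,\pi\rangle=\delta+v$. In particular $\delta+v\le1$ and $\kappa\le1-\delta$. The subgaussian bound of Lemma 4 implies

$$\big(\mathbb E_\nu|\langle a,\omega_S\rangle|^p\big)^{1/p}=O\big(\sqrt{p/n}\big)\qquad\text{for all }a\in[-1,1]^m,\ p\ge1.\tag{8}$$

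Hence $\langle\pi,\omega_S\rangle=O(n^{-1/2})$ on a subfamily $\mathcal G$ with $\nu(\mathcal G)\ge1/2$. For $S\in\mathcal G$,

$$\langle\omega_S,\omega_S\rangle=1-\delta-\langle\pi,\pi\rangle-2\langle\pi,\omega_S\rangle=v+O(n^{-1/2}).$$

For $S,S'\in\mathcal G$, define the overlap $\rho=\langle\omega_S,\omega_{S'}\rangle/(\delta+v)$. It satisfies $|\rho|\le\kappa+O(n^{-1/2})$, and $\rho=\kappa+O(n^{-1/2})$ when $S=S'$.

*Step 2: correlations of averaged projectors.* For $\theta\in[0,1]$, let $A$ be a random set whose elements are included independently, with probabilities $f=\pi+\theta\omega_S\in[0,1]^m$. Put $Q_S^\theta=\mathbb E\,Q_A$, so that $Q_S^1=Q_S$. Let $A'$ be drawn independently from $f'=\pi+\theta'\omega_{S'}$.

The quantities $|A|/n$, $|A'|/n$ and $|A\cap A'|/n$ have means $1-\delta$, $1-\delta$ and $\langle f,f'\rangle\le1-\delta$. Their standard deviations are $O(n^{-1/2})$. Except with exponentially small probability, all three are at most $1-\delta/2$, and on that range the normalized formula in (G2) is $O(1)$-Lipschitz. Also $0\le\langle Q_A,Q_{A'}\rangle\le1$ always. For all $S,S'\in\mathcal G$, equal or not, we obtain

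$$\langle Q_S^\theta,Q_{S'}^{\theta'}\rangle=\frac{\delta^2}{1-\langle f,f'\rangle}+O(n^{-1/2})=\delta(1-\kappa)\sum_{j\ge0}(\theta\theta'\rho)^j+O(n^{-1/2}).\tag{9}$$

The last equality uses $1-\langle f,f'\rangle=(\delta+v)(1-\theta\theta'\rho)+O(n^{-1/2})$.

*Step 3: removing the low degrees.* Let $T=24K$. For $1\le l\le T$, take the nodes $\theta_l=l/(3T^{T+1})$ and the Lagrange weights

$$\alpha_l=\prod_{l'\ne l}\frac{1-\theta_{l'}}{\theta_l-\theta_{l'}} .$$

Set $\mu_j=1-\sum_l\alpha_l\theta_l^j$. Interpolation is exact in degree less than $T$, so $\mu_j=0$ for $j<T$. Since $|\alpha_l|\le\theta_1^{1-T}$, for $j\ge T$ we have

$$|\mu_j-1|\le T\,\theta_1^{1-T}(T\theta_1)^T=1/3 .$$

Define $Z_S=Q_S-\sum_l\alpha_lQ_S^{\theta_l}$. By (9),

$$\langle Z_S,Z_{S'}\rangle=\delta(1-\kappa)\sum_{j\ge T}\mu_j^2\rho^j+O(n^{-1/2})=O\big(|\rho|^T+n^{-1/2}\big).\tag{10}$$

The same expansion holds for $\langle Z_S,Q_{S'}\rangle$, with $\mu_j$ in place of $\mu_j^2$. Taking $S=S'$ gives

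$$\langle Z_S,Q_S\rangle\ge\tfrac23\delta\kappa^T-O(n^{-1/2}),\qquad \langle Z_S,Z_S\rangle\le\tfrac{16}9\delta\kappa^T+O(n^{-1/2}).\tag{11}$$

*Step 4: tensor powers.* Draw $S,S'$ independently from $\nu$ conditioned on $\mathcal G$. The conditioning multiplies nonnegative expectations by at most 4. Let $t=\lceil n^{1-1/T}\rceil$, and apply (8) with $a=\omega_{S'}$ and $p=2tT$. With (10), this gives

$$\big(\mathbb E\langle Z_S,Z_{S'}\rangle^{2t}\big)^{1/(2t)}=O\big((t/n)^{T/2}+n^{-1/2}\big)=O(n^{-1/2}).$$

By Lemma 2 and (6), some $S\in\mathcal G$ satisfies

$$\sup_{Y\in\mathcal C(J,\Lambda)}|\langle Z_S,Y\rangle|^4=O\big(\Lambda^4(N/n)^Kn^{K/T-1}\big)=O(n^{-1/24}).$$

For this $S$, Cauchy–Schwarz and (11) give, uniformly in $Y\in\mathcal C(J,\Lambda)$,

$$\frac1n\|Q_S-Y\|_F^2\ge\frac{\langle Z_S,Q_S-Y\rangle^2}{\langle Z_S,Z_S\rangle}\ge\frac{\delta\kappa^T}4-o(1).$$

Finally, $\kappa^T\ge e^{-T\delta/v}\ge e^{-384\delta K/h^2}$. For large $n$ this contradicts $S\in\mathcal F$. ∎

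### 3.3 The optimal rate of learned sparse coding

Call $S$ *exposed* if some $u\in P$ has $|d_i^\top u|=1$ exactly for the indices $i\in S$.

**Lemma 6.** *There is $h=h(\gamma)\in(0,1)$ such that, with high probability, there are at least $e^{hm}$ exposed sets of each size $s\in[n/2,n]$.*

*Proof.* This follows from neighborliness (Donoho, 2006), and we include the argument. Let $k=\lfloor cn\rfloor\le n/2$ with $c$ small, and let $|A|=k$. By (G1), every $z\in\ker D$ satisfies $\|z_A\|_1\le\sqrt k\|z\|\le\frac12\|z\|_1$. So $\mathbf 1_A$ has the smallest $\ell_1$ norm in $\mathbf 1_A+\ker D$. By linear programming duality, some vertex $u$ of $P$ satisfies $d_i^\top u=1$ for all $i\in A$.

Almost surely, exactly $n$ linearly independent constraints are tight at each vertex. Any subset of them can be relaxed by a small move of $u$. Thus $A$ lies in an exposed set of size $s$. The number of such sets is therefore at least $\binom mk/\binom sk\ge(m/n)^k$. ∎

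Let $\mathcal E(\Phi)\in[0,\infty]$ be the smallest number such that

$$F_x(\Phi(x,z_0))-F_x(z^*)\le\mathcal E(\Phi)\,L\,\|z^*-z_0\|^2\qquad\text{for all }x,z_0 .$$

Define $\mathcal E_0(\Phi)$ in the same way with $z_0=0$ only. For every dictionary, FISTA has $\mathcal E_0\le\mathcal E\le2/(K+1)^2$.

**Theorem 7 (No acceleration beyond FISTA).** *There is $c=c(\gamma)>0$ such that, for every $K\ge1$, a generic dictionary satisfies the following with high probability, for all $\lambda>0$.*

1. *Every admissible network of depth $K$ has $\mathcal E(\Phi)\ge c/K^2$.*
2. *Every admissible network of depth $K$ has $\mathcal E_0(\Phi)\ge c/(K^2\log 2K)$.*
3. *Consider the overcomplete dictionary with atoms of equal norm*
$$\widetilde D=\begin{pmatrix}D&-D\\ \tau I&\tau I\end{pmatrix},$$
*where $\tau=\tau(D)>0$ is small enough. Every network of depth $K$ that is admissible for $\widetilde D$ has $\mathcal E_0(\Phi)\ge c/K^2$.*

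*Proof of part 1.* Let $\mathcal C$ be given by Proposition 1. Admissibility gives $\Lambda^4(N/n)^K\le n^{9/10}$, so (6) holds. Apply Theorem 5 and Lemma 6 with $s=\lfloor(1-\frac1{4K})n\rfloor$, and (G3) with $\delta=1/(4K)$. We obtain an exposed set $S$ with

$$\operatorname{dist}(Q_S,\mathcal C)^2\ge cn/K,\qquad \|D_S^\dagger\|_F^2\le32Kn .\tag{12}$$

Let $u$ expose $S$, and put $z_0=D_S^\top u\in\{\pm1\}^S$ and $y=\lambda u+Dz_0$. For all small $w$, the optimality conditions give

$$z^*(y+w)=z_0+D_S^\dagger w,\qquad r(y+w)=\lambda u+Q_Sw .$$

Take $x=y+\eta g$ and let $\eta\to0$. The map $z^*$ is globally Lipschitz, so dominated convergence gives $\mathbb E\,Q_{S(x)}\to Q_S$ and $\eta^{-2}\mathbb E\|z^*(x)-z_0\|^2\to\|D_S^\dagger\|_F^2$. Then (4) yields

$$\mathcal E(\Phi)\,L\,\|D_S^\dagger\|_F^2\ge\tfrac12\operatorname{dist}(Q_S,\mathcal C)^2 .$$

We conclude by (12) and $L\le C$. Parts 2 and 3 are proved in Appendix B. ∎

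**Remark 1.** The network is chosen after the dictionary, so the theorem covers every training set and every training algorithm. It is compatible with the generic gain studied by Moreau and Bruna, which concerns the constants of an upper bound.

**Remark 2.** Theorem 5 also limits the adaptation to an input distribution. If $K\le h^2/(384\delta)$, a network reproduces the projector to small relative error for fewer than $e^{hm}$ supports of size $(1-\delta)n$. A network much shallower than $1/\delta$ can therefore only succeed in this sense on distributions whose supports have little entropy per atom.

## 4 Problems with Noisy Input Distributions

The inputs in Theorem 7 are chosen against the network. We now take $x=x_0+g$, where $x_0$ is any signal with $\|x_0\|\le M\sqrt n$. The signal may depend on $D$, and may for instance be a sparse combination of atoms. In this section $c,C$ depend only on $\gamma$ and $M$. Asymptotic error terms may also depend on $\lambda$ and $K$, and are uniform in $x_0$ and in the network.

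**Lemma 8.** *There are $\varepsilon,\lambda_0,c_1,C_1>0$, depending only on $\gamma$ and $M$, with the following property. For each $\lambda\in(0,\lambda_0]$, with high probability over $D$, every such $x_0$ satisfies:*

1. *$\mathbb P\big(S(x)=S,\ \|g\|\le2\sqrt n\big)\le e^{-\varepsilon n}$ for every $S$.*
2. *$c_1\lambda n\le n-|S(x)|\le C_1\lambda n$ with probability $1-O(1/n)$.*
3. *If $x'=x_0+g\cos\vartheta+g'\sin\vartheta$, with $g'$ an independent copy of $g$ and $\vartheta\in[0,\pi/2]$, then*
$$\mathbb E\,|S(x)\triangle S(x')|\le C\vartheta n/\sqrt\lambda+o(n).$$

The proof is in Appendix C.

**Theorem 9 (Average-case speed limit).** *Fix $K\ge1$ and $\lambda\in(0,\lambda_0]$. With high probability over $D$, for every $\|x_0\|\le M\sqrt n$, every $z_0$ and every admissible network of depth $K$,*

$$\frac1n\,\mathbb E_g\big[F_x(\Phi(x,z_0))-F_x(z^*)\big]\ \ge\ c\,\lambda^4e^{-C\lambda K}.$$

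*Proof.* Let $\mathcal C$ be given by Proposition 1, and apply Theorem 5 with $h=\varepsilon/(2\gamma)$ and $\delta_0=c_1\lambda$. Among the sets whose size is allowed by Lemma 8(2), at most $(n+1)e^{\varepsilon n/2}$ satisfy (7). By Lemma 8(1), $S(x)$ avoids them with probability $1-o(1)$. Hence

$$\mathbb E\operatorname{dist}(Q_{S(x)},\mathcal C)^2\ge an,\qquad\text{where }a=c\lambda e^{-C\lambda K}.$$

Write $x=y+\eta g_1$ and $x'=y+\eta g_2$, where $y=x_0+\sqrt{1-\eta^2}\,g_0$ and $g_0,g_1,g_2$ are independent standard Gaussian vectors. This pair has the law in Lemma 8(3) with $\cos\vartheta=1-\eta^2$, so $\vartheta\le3\eta$.

Let $\bar Q(y)=\mathbb E[Q_{S(x)}\mid y]$. The spans of two supports $S,S'$ share a subspace of dimension $|S\cap S'|$, so $\|Q_S-Q_{S'}\|_F^2\le|S\triangle S'|$. Therefore

$$\mathbb E\|Q_{S(x)}-\bar Q(y)\|_F^2=\tfrac12\mathbb E\|Q_{S(x)}-Q_{S(x')}\|_F^2\le C\eta n/\sqrt\lambda+o(n).$$

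Choose $\eta=c'a\sqrt\lambda$ with $c'=c'(\gamma,M)$ small, so that the right side is at most $an/4$. The triangle inequality in $L^2$ gives $\mathbb E\operatorname{dist}(\bar Q(y),\mathcal C)^2\ge an/4$. Now apply (4) conditionally on $y$. The expected gap is at least $\eta^2an/8=c'^2\lambda a^3n/8$, which has the stated form. ∎

An expected gap $\epsilon n$ thus requires

$$K\ge\frac1{C\lambda}\log\frac{c\lambda^4}\epsilon .$$

By averaging over $x_0$, the same holds for every distribution of signals in the ball. For comparison, a Gaussian matrix with $n$ rows and $(1-\Theta(\lambda))n$ columns has a Gram matrix with condition number of order $\lambda^{-2}$. The exponent $\lambda K$ is the one that momentum achieves on such a quadratic. We do not claim a matching global upper bound for Theorem 9.

The proofs bound $\|D(\Phi-z^*)\|^2$ from below. Theorems 7 and 9 therefore also hold for the supervised loss $\|\Phi-z^*\|^2$ of Gregor and LeCun.

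## 5 Conclusions

For stable networks of nearly linear width, full knowledge of a generic dictionary changes the guarantee of FISTA by at most a constant factor. Accuracy forces an approximate factorization of the projectors $Q_S$ through $K$ diagonal matrices, and Theorem 5 shows that such a factorization serves few supports. This gives a rigorous form to the suggestion of Moreau and Bruna that acceleration needs a factorization, with a family of factorizations broader than theirs. It also shows that dictionaries resisting acceleration beyond momentum are typical.

The results have three limits. They hold for fixed $K$ and large $n$, and the dimension needed by our proof grows faster than exponentially in $K$. They do not cover networks that are much wider or much more sensitive than the admissible ones. They also rely on rotation invariance through (G2), so the Fourier dictionaries in the experiments of Moreau and Bruna remain open. Theorem 5 uses no other property of $D$, and applies to any dictionary for which that estimate can be proved.

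## Appendix A. Properties of generic dictionaries

We prove Lemma 3. Write $d_i=G_i/\|G_i\|$, where $G$ has independent $\mathcal N(0,1/n)$ entries. With high probability, all the norms $\|G_i\|$ lie in $[1/2,2]$, and the singular values of $G$ lie in $[(\sqrt\gamma-1)/2,\ 2(\sqrt\gamma+1)]$.

We use two standard estimates. First, bounding the density by its maximum shows that a standard Gaussian vector of $\mathbb R^k$ falls in a given ball of radius $R$ with probability at most

$$(eR^2/k)^{k/2}.\tag{13}$$

Second, let $\psi$ be $\ell$-Lipschitz and $|S|\le n$. By Mirsky's inequality, $X=\sum_j\psi(\sigma_j(G_S))$ is $\ell\sqrt n$-Lipschitz in $G_S$, where the $\sigma_j$ are the singular values. Gaussian concentration gives

$$\mathbb P(|X-\mathbb EX|\ge un)\le2e^{-u^2n^2/(2\ell^2)}.\tag{14}$$

For fixed $u$ and $\ell$, this survives a union bound over all $S$.

**(G1).** The first claim follows from the bounds on the singular values. For the second, let $\mathcal T$ be the set of unit vectors with $\|z\|_1\le a\sqrt m$. Splitting a Gaussian vector into its part clipped at level $\beta$ and the remainder shows that $\mathcal T$ has Gaussian width at most $(a\beta+e^{-\beta^2/4})\sqrt m$. Choose $\beta$ and then $a$, depending on $\gamma$, to make this at most $\sqrt n/4$. Gordon's theorem (1988) states that, with high probability, $\min_{\mathcal T}\|Gz\|\ge1-\mathrm{width}(\mathcal T)/\sqrt n-o(1)$. Thus $\|z\|\le2\|Gz\|+\|z\|_1/(a\sqrt m)$ for every $z$. Rescaling the coordinates by $\|G_i\|$ gives the claim for $D$.

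**(G2).** Condition on $D_S$. The ranges of $Q_S$ and $Q_{S'}$ lie in $\operatorname{span}(D_{S\cap S'})^\perp$, which has dimension $k=n-|S\cap S'|$. In this space the first range is fixed, and the second is uniformly distributed by rotation invariance. So $\operatorname{tr}(Q_SQ_{S'})$ has the law of $\operatorname{tr}(\Pi O\Pi'O^\top)$, where $\Pi,\Pi'$ are fixed projectors and $O$ is uniform in $SO(k)$. Its mean is the fraction in (G2), and it is $2\sqrt k$-Lipschitz in $O$.

An $\ell$-Lipschitz function on $SO(k)$ deviates from its mean by $u$ with probability at most $2e^{-(k-2)u^2/(24\ell^2)}$ (Meckes, 2019, Chapter 5). For $k\ge3$ this is at most $2e^{-u^2/288}$, and for $k\le2$ the claim is trivial. Take $u=C\sqrt n$ and a union bound over the $4^m$ pairs.

**(G3).** For a fixed unit vector $z$, (13) gives $\mathbb P(\|Gz\|\le2\sigma)\le(2\sqrt e\,\sigma)^n$. The unit sphere of $\mathbb R^S$ has a $\sigma/C$-net of size $(3C/\sigma)^{|S|}$. If $\sigma=\sigma(\gamma,\delta)$ is small, then

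$$2^m(3C/\sigma)^{(1-\delta)n}(2\sqrt e\,\sigma)^n\to0 .$$

Since $\|G\|\le C$, with high probability all the matrices $G_S$ with $|S|\le(1-\delta)n$ have singular values at least $\sigma$.

Apply (14) with $\psi(t)=\max(t,\sigma)^{-2}$ and $u=1$. By the inverse Wishart formula, the mean is at most $\mathbb E\operatorname{tr}(G_S^\top G_S)^{-1}=n|S|/(n-|S|-1)$, which is at most $n/\delta$ for large $n$. Thus $\|G_S^\dagger\|_F^2\le2n/\delta$ and $\|D_S^\dagger\|_F^2\le8n/\delta$.

Given $D_S$, the variables $\|Q_Sd_i\|^2$ for $i\notin S$ are independent. Each is the squared projection of a uniform unit vector onto a space of dimension at least $\delta n$, so it is below $\delta/2$ with probability at most $e^{-c\delta n}$. The second claim therefore fails with probability at most $4^me^{-c\delta n^{3/2}}$.

**(G4).** Let $|S|=n$. Take $\psi$ equal to 1 on $[0,6\varepsilon]$, equal to 0 beyond $12\varepsilon$, and affine in between. The limiting density of the singular values of $G_S$ is $\sqrt{4-t^2}/\pi$, which exceeds $0.55$ on $[0,1]$. So $\mathbb EX\ge3.2\varepsilon n$ for large $n$. By (14), every such $G_S$ has at least $3\varepsilon n$ singular values below $12\varepsilon$. On the span of the corresponding left singular vectors, $\|D_S^\top y\|\le24\varepsilon\|y\|$.

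Given $U$, choose $S$ of size $n$ with $|U\setminus S|\le2\varepsilon n$, and intersect this span with $\operatorname{span}(D_{U\setminus S})^\perp$.

**(G5).** By (G1), $P$ lies in the ball of radius $C\sqrt n$. Fix a $b\sqrt n$-net of this ball, of size at most $(3C/b)^n$. Suppose that $u\in P$ violates (G5), and let $u'$ be a nearest point of the net. Then $\|D^\top(u-u')\|\le Cb\sqrt n$, so all but $\varepsilon n/2$ coordinates of this vector are at most $Cb\sqrt{2/\varepsilon}$ in magnitude. Hence at least $(1+\varepsilon/2)n$ indices satisfy

$$\big||d_i^\top u'|-1\big|\le w,\qquad w=b+Cb\sqrt{2/\varepsilon}.$$

For fixed $u'\neq0$, the density of $|d_i^\top u'|$ is nonincreasing, so it is at most 2 on $[1/2,\infty)$. If $w\le1/4$, each of these independent events has probability at most $4w$, and none can occur for $u'=0$. The total probability is at most $(3C/b)^n2^m(4w)^{(1+\varepsilon/2)n}$, which tends to zero when $b$ is small. ∎

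## Appendix B. Networks started from zero

### B.1 Proof of Theorem 7, part 2

Take $S$ and $u$ as in (12), and write $\Delta=\operatorname{dist}(Q_S,\mathcal C)$. For $i\in S$, let $\sigma_i=d_i^\top u\in\{\pm1\}$, and let $s_i$ be the norm of row $i$ of $D_S^\dagger$. For $\beta\ge1$, set $p_i=\beta\sigma_is_i$, and consider

$$x=\lambda u+\eta(Dp+g),\qquad f(x)=\lambda u+Q_S(x-\lambda u)=\lambda u+\eta Q_Sg .$$

Then $x=f(x)+\eta Da$, where $a=p+D_S^\dagger g$. Split $a=a^++a^-$, where $a^-$ keeps the entries with $\sigma_ia_i<0$. Since $\sigma_ia_i\sim\mathcal N(\beta s_i,s_i^2)$,

$$\mathbb E\|a^-\|^2\le e^{-\beta^2/2}\|D_S^\dagger\|_F^2 .$$

For fixed $g$ and small $\eta$, we have $f(x)\in\lambda P$ and $D_S^\top f(x)=\lambda\sigma$. The input $f(x)+\eta Da^+$ then has solution $\eta a^+$ and residual $f(x)$. As $r$ is 1-Lipschitz, $\|r(x)-f(x)\|\le\eta\|Da^-\|$.

For every $\eta$ we also have $\|r(x)-f(x)\|\le\eta(\|Dp\|+2\|g\|)$, because $r(\lambda u)=\lambda u$. The reverse Fatou lemma and (12) give

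$$\limsup_{\eta\to0}\eta^{-2}\,\mathbb E\|r(x)-f(x)\|^2\le Ce^{-\beta^2/2}Kn\le\Delta^2/4,$$

once we choose $\beta^2=C\log2K$ with $C$ large enough.

By (3), $\mathbb E\|r_\Phi(x)-f(x)\|^2\ge\eta^2\Delta^2$. The triangle inequality in $L^2$ and (2) yield

$$\liminf_{\eta\to0}\eta^{-2}\,\mathbb E\big[F_x(\Phi(x,0))-F_x(z^*)\big]\ge\Delta^2/8\ge cn/K .$$

On the other hand, (5) and (12) give $\mathbb E\|z^*(x)\|^2\le C\eta^2\mathbb E\|Dp+g\|^2\le C\eta^2\beta^2Kn$. Hence $\mathcal E_0(\Phi)\ge c/(K^2\beta^2)$. ∎

### B.2 Proof of Theorem 7, part 3

Let $\widetilde Q_S=I-D_S(D_S^\top D_S+\tau^2I)^{-1}D_S^\top$. Choose $\tau\le1$ so small that $\|\widetilde Q_S-Q_S\|_F\le1$ for all $S$ with $|S|\le n$. Note that $\|\widetilde D\|^2=2L$.

Write the input as $(x,\bar x)\in\mathbb R^n\times\mathbb R^m$ and the output as $(\Phi^+,\Phi^-)$. The first block of the residual is $r_\Psi(x)=x-D\Psi$, where $\Psi=\Phi^+-\Phi^-$. This $\Psi$ is a network for $D$, with $\bar x$ in the role of $z_0$. Since $n+m=O(n)$, it satisfies $\Lambda^4(N/n)^K=O(n^{9/10})$, and (6) holds for large $n$. Take $S$ as in (12) for this network, and fix $\bar x=(\lambda/\tau)\mathbf 1_S$.

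Suppose that $\|x\|<\lambda$, and let $z=(D_S^\top D_S+\tau^2I)^{-1}D_S^\top x$. We claim that the solution is the pair $(z_+,z_-)$ of positive and negative parts of $z$. Its residual is $(\widetilde Q_Sx,\ \bar x-\tau|z|)$, with $\|\widetilde Q_Sx\|<\lambda$ and $d_i^\top\widetilde Q_Sx=\tau^2z_i$ for $i\in S$. The correlations of this residual with the atoms $(\pm d_i,\tau e_i)$ are as follows.

* For $i\notin S$, they are smaller than $\lambda$ in magnitude.
* For $i\in S$, they equal $\lambda\pm\tau^2z_i-\tau^2|z_i|$. This is $\lambda$ for the atom in use, and lies in $(-\lambda,\lambda]$ for the other.

So the optimality conditions hold. The solution is unique, because the $2|S|$ atoms indexed by $S$ are linearly independent. Its norm is $\|z\|\le\|D_S^\dagger x\|$.

We may assume that $\mathcal E_0(\Phi)$ is finite. By (2),

$$\tfrac12\|r_\Psi(x)-\widetilde Q_Sx\|^2\le2L\,\mathcal E_0(\Phi)\,\|D_S^\dagger x\|^2\qquad\text{for }\|x\|<\lambda .$$

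In particular $r_\Psi(0)=0$, so $\|r_\Psi(x)-\widetilde Q_Sx\|\le(\Lambda+1)\|x\|$ everywhere. Apply (3) with $x=\eta g$ and $f(x)=\widetilde Q_Sx$, and let $\eta\to0$. The event $\|x\|\ge\lambda$ contributes $o(\eta^2)$, and we obtain

$$4L\,\mathcal E_0(\Phi)\,\|D_S^\dagger\|_F^2\ge\operatorname{dist}(\widetilde Q_S,\mathcal C)^2\ge\big(\operatorname{dist}(Q_S,\mathcal C)-1\big)^2 .$$

The claim follows from (12). ∎

## Appendix C. Supports of noisy signals

We prove Lemma 8. By (5), there is $C_0=C_0(\gamma,M)$ such that $\|z^*(x)\|\le C_0\sqrt n$ whenever $\|g\|\le2\sqrt n$. For $|U|\le(1+2\varepsilon)n$, define

$$\mathcal K_U=\{D_Ua+w:\ \|a\|\le C_0\sqrt n,\ \|w\|\le\varepsilon\sqrt n\}.$$

The projection of $\mathcal K_U$ onto the subspace given by (G4) lies in a ball of radius $(24C_0+1)\varepsilon\sqrt n$. Fix $\varepsilon=e^{-3}(24C_0+1)^{-2}$. Since the subspace has dimension at least $\varepsilon n$, (13) gives

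$$\mathbb P(x\in\mathcal K_U)\le e^{-\varepsilon n}.\tag{15}$$

Using (5), choose $\lambda_0\le1$ so that $\|r\|\le\varepsilon\sqrt n/2$ for all $\lambda\le\lambda_0$.

**Part 1.** If $S(x)=S$ and $\|g\|\le2\sqrt n$, then $x\in\mathcal K_S$, and (15) applies.

**Part 2.** Let $X=n-|S(x)|=\operatorname{div}r(x)$. Integration by parts and (5) give $\mathbb EX=\mathbb E[g^\top r(x)]\le C\lambda n$.

For the lower bound, write $z,r$ for the solution and residual at $x$, and $z^0,r^0$ for those at $x_0$. Let $U=\{i:|d_i^\top r^0|\ge(1-b)\lambda\}$. By (G5), $|U|\le(1+\varepsilon)n$. Since $g=r-r^0+D(z-z^0)$,

$$g^\top(r-r^0)\ge\big(\lambda\|z\|_1-z^\top D^\top r^0\big)+\big(\lambda\|z^0\|_1-z^{0\top}D^\top r\big)\ge\lambda b\,\|z_{U^c}\|_1 .$$

As $\mathbb E[g^\top r^0]=0$, this gives $\mathbb EX\ge\lambda b\,\mathbb E\|z_{U^c}\|_1$.

Choose $w=w(\gamma,M)\in(0,\varepsilon]$ so small that $\|D\|w^{3/2}\le\varepsilon/2$, and that there are at most $e^{\varepsilon n/2}$ sets of size at most $wn$. Suppose that $\|z_{U^c}\|_1\le w^2n$ and $\|g\|\le2\sqrt n$. The set $A=\{i\notin U:|z_i|>w\}$ then has size at most $wn$, and the entries outside $U\cup A$ have squared norm at most $w^3n$. Thus $x\in\mathcal K_{U\cup A}$. By (15) and a union bound over $A$, this has probability $o(1)$. It follows that $\mathbb EX\ge\lambda bw^2n/2$.

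It remains to bound the variance. The second-order Stein identity (Bellec and Zhang, 2021) states that

$$\mathbb E(g^\top r-\operatorname{div}r)^2=\mathbb E\|r\|^2+\mathbb E\operatorname{tr}\big[(\nabla r)^2\big],$$

which is at most $Cn$. The Gaussian Poincaré inequality gives $\operatorname{Var}(g^\top r)\le\mathbb E\|r+Q_{S(x)}g\|^2\le Cn$. So $\operatorname{Var}X\le Cn$, and Chebyshev's inequality proves part 2.

**Part 3.** Let $y_i(x)=d_i^\top r(x)\in[-\lambda,\lambda]$. Its gradient is $Q_{S(x)}d_i$, whose norm we denote by $q_i(x)$. With $\zeta=n^{-1/4}<\lambda$, define

$$\psi_i=\zeta^{-1}\big(|y_i|-\lambda+\zeta\big)_+\in[0,1],\qquad I_i=\{i\notin S(x),\ |y_i|>\lambda-\zeta\}.$$

Outside $I_i$, the function $\psi_i$ equals the indicator of $i\in S(x)$. Since $q_i=0$ for $i\in S(x)$, almost everywhere we have

$$\|\nabla\psi_i\|=\zeta^{-1}\mathbf 1_{I_i}q_i,\qquad d_i^\top\nabla\big(\operatorname{sign}(y_i)\psi_i\big)=\zeta^{-1}\mathbf 1_{I_i}q_i^2 .$$

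Integrating the second identity by parts along $d_i$ gives

$$\mathbb E[\mathbf 1_{I_i}q_i^2]\le\zeta\,\mathbb E|d_i^\top g|\le\zeta .\tag{16}$$

Put $q=\sqrt{c_1\lambda/2}$, and call $i\notin S(x)$ exceptional if $q_i(x)<q$. By part 2 and (G3) with $\delta=c_1\lambda$, the expected number of exceptional indices is $O(\sqrt n)$. Using (16) for the other indices, we obtain

$$\sum_i\mathbb P(I_i)\le\frac{m\zeta}{q^2}+O(\sqrt n)=o(n),\qquad \sum_i\mathbb E\|\nabla\psi_i\|\le\frac mq+O\Big(\frac{\sqrt n}\zeta\Big)=\frac mq+o(n).$$

We finish with the Maurey–Pisier interpolation. Along the path $x_0+g\cos\theta+g'\sin\theta$, the position has the law of $x$, and the velocity is a standard Gaussian vector independent of the position. Hence $\mathbb E|\psi_i(x)-\psi_i(x')|\le\vartheta\,\mathbb E\|\nabla\psi_i\|$. Summing over $i$,

$$\mathbb E\,|S(x)\triangle S(x')|\le2\sum_i\mathbb P(I_i)+\vartheta\sum_i\mathbb E\|\nabla\psi_i\|\le\frac{\vartheta m}q+o(n),$$

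which is the stated bound. ∎
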